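# The Number of Non-Neighbour Layers That Bounded Graph Neural Networks Need to Capture $\mathrm{C}^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded Graph Neural Networks (GNNs) see the multiplicities of messages only up to a threshold. On finite undirected graphs with Boolean labels, they capture the two-variable counting logic $\mathrm{C}^2$ once they may also aggregate over non-neighbours. We study how many layers of this non-standard kind are needed when ordinary bounded layers with readouts are free.

On a subgraph-closed class, none is needed if and only if the class omits, for some $t$, a graph formed by two copies of $K_{2,t}$ that share a node. On addable minor-closed classes, the number is zero, one, or unbounded, and we characterise each case by excluded minors. It is zero on outerplanar graphs and unbounded on graphs of treewidth two. On graphs of pathwidth at most six, no constant number of additional layers suffices even if these layers are completely unrestricted. At the other extreme, ordinary bounded GNNs with readouts capture all of first-order logic on forests.

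## 1 Introduction

*Graph Neural Networks* (GNNs) classify the nodes of a graph by repeatedly updating a vector stored at each node (Gilmer et al. 2017). An *aggregate-combine-readout* (ACR) layer bases the update on the node's own vector, on an aggregate of its neighbours' vectors, and on a readout of the whole graph. The ability of such networks to tell graphs apart is limited by the Weisfeiler-Leman test (Morris et al. 2019; Xu et al. 2019). A finer question is which classifiers a single network computes on all inputs; Kuusisto and Lutz (2026) survey the answers given by logic.

Barceló et al. (2020) showed that ACR networks express every classifier of $\mathrm{C}^2$, the two-variable fragment of first-order logic (FO) with counting quantifiers. Their construction counts non-neighbours by subtracting one unbounded sum from another. Unbounded aggregation also takes these networks beyond $\mathrm{C}^2$, even within FO (Hauke and Wałęga 2026; Funk and Kojelis 2026).

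Exact correspondences were obtained by Cuenca Grau, Feng, and Wałęga (2026) for *bounded* GNNs, which cap all multiplicities at a constant. Bounded ACR networks match graded modal logic with global counting, $\mathcal{GMLC}$. This logic is weaker than $\mathrm{C}^2$, because subtraction is no longer available. To reach $\mathrm{C}^2$, these authors give every layer a second aggregation, over non-neighbours.

It is natural to ask how far this result can be improved. Could the new aggregation be confined to one layer, much as one final readout suffices in the unbounded setting (Barceló et al. 2020, Theorem 5.2)? Could it be dropped on sparse graphs? The closest results known to us are those of Funk and Kojelis (2026). They imply that it can be dropped on graphs of bounded degree, and that in general unbounded readouts are no substitute for it.

**Contributions** Let $\mathrm{GNN}^m_{\mathsf b}$ be the bounded GNNs with at most $m$ non-neighbour layers and any number of ACR layers. Our results involve two families of graphs. The graph $D_t$ consists of two copies of $K_{2,t}$ glued at a node of the two-element side. The *fan* $F_t$ adds a node adjacent to the three nodes on those sides.

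- On a subgraph-closed class, $\mathrm{GNN}^0_{\mathsf b}$ captures $\mathrm{C}^2$ if and only if the class omits some $D_t$ (Corollary 8).
- If some $F_t$ is excluded as a minor, then $\mathrm{GNN}^1_{\mathsf b}$ captures $\mathrm{C}^2$ (Theorem 10).
- The hierarchy $\mathrm{GNN}^m_{\mathsf b}$ is strict on graphs of treewidth at most two (Theorem 11). On graphs of pathwidth at most six, the lower bound persists when the $m$ special layers are arbitrary (Theorem 12). In particular, simulating $\mathrm{C}^2$ by ACR networks requires arbitrarily many layers with unbounded aggregation.
- On forests, $\mathrm{GNN}^0_{\mathsf b}$ captures FO (Theorem 13).

For *addable* minor-closed classes, which include the forests, the outerplanar graphs and the planar graphs, these results give the complete classification in Table 1. Proofs that are only sketched in the main text are given in full in the appendix.

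| The class | Example | Expressiveness over the class |
|---|---|---|
| contains no cycle | forests | $\mathrm{GNN}^0_{\mathsf b}\equiv \mathrm{C}^2\equiv\mathrm{FO}$ |
| contains $K_3$, omits some $K_{2,t}$ | outerplanar graphs | $\mathrm{GNN}^0_{\mathsf b}\equiv \mathrm{C}^2<\mathrm{FO}$ |
| contains all $K_{2,t}$, omits some $F_t$ | graphs with no $2\times3$ grid minor | $\mathrm{GNN}^0_{\mathsf b}<\mathrm{GNN}^1_{\mathsf b}\equiv \mathrm{C}^2<\mathrm{FO}$ |
| contains all $F_t$ | treewidth at most two; planar graphs | $\mathrm{GNN}^0_{\mathsf b}<\mathrm{GNN}^1_{\mathsf b}<\dots<\mathrm{C}^2<\mathrm{FO}$ |

*Table 1: The four possibilities for an addable minor-closed class.*

## 2 Graphs and Classifiers

**Graphs** Graphs $G=(V,E,\lambda)$ are finite, simple and undirected, with labels $\lambda:V\to\{0,1\}^d$. We write $N(x)$ for the neighbours of $x$, and $\overline N(x)=V\setminus(N(x)\cup\{x\})$ for its non-neighbours.

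A *class* is an isomorphism-closed collection of unlabelled graphs. Subgraphs need not be induced. A non-empty minor-closed class is *addable* if it is closed under disjoint unions and under joining two components by an edge (McDiarmid 2009). Such a class contains all forests. By contracting the joining edge, we see that it is also closed under gluing two graphs at a node.

**Node Classifiers** A classifier assigns a truth value to each pair of a graph and one of its nodes. Two classifiers are *equivalent over* a class $\mathcal C$ if they agree on all labellings of all graphs in $\mathcal C$. For families of classifiers, $\mathcal F\le\mathcal F'$ over $\mathcal C$ means that each member of $\mathcal F$ is equivalent over $\mathcal C$ to a member of $\mathcal F'$. The symbols $\equiv$ and $<$ are derived from $\le$ as usual. If no class is named, we mean all graphs.

**GNN Classifiers** A *layer* replaces the vector $\lambda(x)$ of each node by

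$$\mathsf{comb}\Big(\lambda(x),\ \mathsf{agg}\{\!\{\lambda(w)\}\!\}_{w\in N(x)},\ \overline{\mathsf{agg}}\{\!\{\lambda(w)\}\!\}_{w\in \overline N(x)},\ \mathsf{read}\{\!\{\lambda(w)\}\!\}_{w\in V}\Big).$$

It is an *ACR layer* if $\overline{\mathsf{agg}}$ is absent, and a *non-neighbour layer* otherwise. A GNN is a finite sequence of layers followed by a map from vectors to truth values. This map and the functions $\mathsf{comb}$ are arbitrary.

A function on multisets is *$c$-bounded* if lowering all multiplicities above $c$ to $c$ never changes its value. A GNN is *bounded* if all its aggregations and readouts are $c$-bounded for some $c$.

**Logic Classifiers** The formulas of $\mathcal{GMLC}$ are built from $\top$ and propositions, one per label coordinate, using Boolean connectives and two kinds of modalities. The formula $\Diamond_k\varphi$ says that at least $k$ neighbours satisfy $\varphi$, and $\exists_k\varphi$ says that at least $k$ nodes of the graph do. We read both as $\top$ when $k\le0$, and write $[\![\varphi]\!]$ for the set of nodes satisfying $\varphi$. Classifiers of FO, $\mathrm{C}^2$ and the two-variable logic $\mathrm{FO}^2$ are formulas with one free variable.

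We use the following result of Cuenca Grau, Feng, and Wałęga (2026): bounded GNNs whose layers aggregate over neighbours and over non-neighbours express exactly the $\mathrm{C}^2$ classifiers.

## 3 Non-Neighbour Layers

**Definition 1.** $\mathrm{GNN}^m_{\mathsf b}$ is the family of bounded GNNs with at most $m$ non-neighbour layers. For a class $\mathcal C$, we let $\nu(\mathcal C)$ be the least $m$ such that $\mathrm{GNN}^m_{\mathsf b}\equiv\mathrm{C}^2$ over $\mathcal C$, or $\infty$ if there is none.

To describe these families logically, put $\mathrm{miss}_X(x)=|X\setminus N(x)|$ for $X\subseteq V$, and abbreviate $\mathrm{miss}_{[\![\varphi]\!]}$ to $\mathrm{miss}_\varphi$. Let $\mathcal L$ extend $\mathcal{GMLC}$ with modalities $\boxplus_j$, for $j\ge0$, where

$$x\models\boxplus_j\varphi\quad\text{iff}\quad \mathrm{miss}_\varphi(x)\le j .$$

These are graded versions of the window modality of Boolean modal logic (Gargov, Passy, and Tinchev 1987). The link between such modalities and two-variable logic goes back to Lutz, Sattler, and Wolter (2001).

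The *depth* of a formula is the nesting depth of its modalities, and its *counting rank* is their largest subscript. We let $\mathcal L_m$ consist of the formulas in which the modalities $\boxplus_j$ are nested at most $m$ deep. Thus $\mathcal L_0=\mathcal{GMLC}$, and each $\mathcal L_m$ is closed under the operators of $\mathcal{GMLC}$. The following refines the correspondences of Cuenca Grau, Feng, and Wałęga by keeping track of $m$.

**Proposition 2.** $\mathrm{GNN}^m_{\mathsf b}\equiv\mathcal L_m$ for every $m$, and $\mathcal L\equiv \mathrm{C}^2$.

*Proof.* A node has at most $i$ non-neighbours satisfying $\varphi$ exactly if it satisfies $(\varphi\wedge\boxplus_{i+1}\varphi)\vee(\neg\varphi\wedge\boxplus_i\varphi)$.

The output of a $c$-bounded layer at $x$ is determined by the old vector of $x$ and by the multiplicities, capped at $c$, of the old vectors in $N(x)$, $\overline N(x)$ and $V$. By induction, each layer produces finitely many vectors, and the nodes carrying any one of them are defined by a formula. Only non-neighbour layers increase the nesting of $\boxplus$.

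Conversely, let a network keep one Boolean coordinate per subformula, and aggregate by summing the $c$ largest entries of each coordinate, where $c$ exceeds the counting rank. ACR layers evaluate the operators of $\mathcal{GMLC}$. One non-neighbour layer evaluates all subformulas $\boxplus_j\psi$ of the same nesting depth at once.

Finally, $\mathcal L$ translates directly into $\mathrm{C}^2$. The converse follows from the result quoted in Section 2 and the translation of networks above. ∎

A *$t$-bundle* between nodes $x$ and $y$ is a set of $t$ new nodes, called *connectors*, each adjacent to exactly $x$ and $y$.

**Definition 3.** For $t\ge1$, the graph $D_t$ has three *hubs* $a,v,b$, a $t$-bundle between $v$ and $a$, and a $t$-bundle between $v$ and $b$. The *fan* $F_t$ is obtained from $D_t$ by adding a *top* node adjacent to $a$, $v$ and $b$.

## 4 Overview and Technical Approach

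Sections 5, 6 and 7 treat the classes that need no, at most one, and arbitrarily many non-neighbour layers. Section 8 adds first-order logic and assembles the classification.

Our upper bounds remove an occurrence of $\boxplus_j\varphi$ in two situations. Either few nodes satisfy $\varphi$, or the nodes that could satisfy $\boxplus_j\varphi$ have been narrowed down to two candidates.

**Lemma 4.** For formulas $\varphi,\eta$ and numbers $j,n$, the operators of $\mathcal{GMLC}$ suffice to build from $\varphi$ and $\eta$ formulas with the following meanings.

1. $\mathsf{small}_{j,n}(\varphi)$ holds at $x$ iff $|[\![\varphi]\!]|<n$ and $\mathrm{miss}_\varphi(x)\le j$.
2. $\mathsf{two}_j(\varphi,\eta)$ holds at $x$ iff $x\models\eta$, $|[\![\eta]\!]|\le2$, and $\mathrm{miss}_\varphi(x)\le j$.

*Proof.* For the first formula, take $\bigvee_{s<n}(\exists_s\varphi\wedge\neg\exists_{s+1}\varphi\wedge\Diamond_{s-j}\varphi)$.

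For the second, let $\varphi_0=\varphi\wedge\neg\Diamond_1\eta$ and $\varphi_1=\varphi\wedge\Diamond_1\eta\wedge\neg\Diamond_2\eta$. The formula $\mathsf{other}(\psi)=\exists_2\psi\vee(\neg\psi\wedge\exists_1\psi)$ says that some node other than the current one satisfies $\psi$. Put

$$\mathsf{two}_j(\varphi,\eta)=\eta\wedge\neg\exists_3\eta\wedge\bigvee_{i=0}^{j}\Big(\neg\exists_{j-i+1}\varphi_0\wedge\neg\mathsf{other}(\eta\wedge\Diamond_{i+1}\varphi_1)\Big).$$

If $[\![\eta]\!]=\{x\}$, then $\mathrm{miss}_\varphi(x)=|[\![\varphi_0]\!]|$. If $[\![\eta]\!]=\{x,y\}$ with $y\neq x$, then a node outside $N(x)$ has either no neighbour satisfying $\eta$, or only the neighbour $y$. Hence

$$\mathrm{miss}_\varphi(x)=|[\![\varphi_0]\!]|+|N(y)\cap[\![\varphi_1]\!]|.$$

In both cases, the disjunction says that this number is at most $j$. ∎

Our lower bounds follow a partition of the nodes through the layers of a network, in the manner of colour refinement. Let $\Pi$ be a partition of $V$ into *cells*, and let $c\in\mathbb N\cup\{\infty\}$. Two nodes $x,y$ are *$c$-alike* if

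$$\min(c,|N(x)\cap B|)=\min(c,|N(y)\cap B|)\quad\text{for every cell } B.$$

The partition is *$c$-stable* if any two nodes in the same cell are $c$-alike.

**Lemma 5.** Suppose that the input to a layer is constant on each cell of $\Pi$, and let $x,y$ lie in the same cell. Whatever its readout, the layer gives $x$ and $y$ the same vector in each of the following cases.

1. It is an ACR layer, $\mathsf{agg}$ is $c$-bounded, and $x,y$ are $c$-alike.
2. Both aggregations are $c$-bounded, $x,y$ are $c$-alike, and their numbers of non-neighbours in each cell agree when capped at $c$.
3. The nodes $x,y$ are $\infty$-alike.

*Proof.* The readout is the same at $x$ and $y$. Capped counts in cells determine capped counts in unions of cells, which gives cases 1 and 2. In case 3, the nodes also have equally many non-neighbours in each cell, so all arguments of $\mathsf{comb}$ coincide. ∎

## 5 Classes Needing No Non-Neighbour Layer

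We first show that excluding $D_t$ always leaves at most two candidates. No bound on degrees is required.

**Theorem 6.** Over graphs with no $D_t$ subgraph, every $\mathcal L$ formula of depth $\ell$ and counting rank $k$ is equivalent to a $\mathcal{GMLC}$ formula of depth at most $4\ell$ and counting rank at most $2t+2k+1$.

*Proof.* Put $h=2t+j+1$ and $n=h+j$. We claim that, over these graphs, $\boxplus_j\varphi$ is equivalent to

$$\mathsf{small}_{j,n}(\varphi)\vee\mathsf{two}_j(\varphi,\Diamond_h\varphi).$$

Each disjunct implies $\boxplus_j\varphi$. Conversely, suppose that $\mathrm{miss}_\varphi(x)\le j$ and $|[\![\varphi]\!]|\ge n$. Then $x\models\Diamond_h\varphi$.

Any other node satisfying $\Diamond_h\varphi$ shares at least $h-j=2t+1$ neighbours with $x$. Suppose that there are two such nodes, $y$ and $z$. Choose $t$ common neighbours of $x$ and $y$ other than $z$. Then choose $t$ further common neighbours of $x$ and $z$ other than $y$. This is a $D_t$ subgraph, a contradiction. So the second disjunct holds at $x$.

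The replacement puts at most four modalities above $\varphi$, with subscripts at most $n=2t+2j+1$. Applying it from the inside out proves the theorem. ∎

The graphs $D_t$ themselves defeat bounded ACR layers.

**Theorem 7.** Let $p$ mark the connectors of $D_t$. No GNN consisting of ACR layers with $t$-bounded aggregation and arbitrary readouts agrees with $\boxplus_0p$ on this graph.

*Proof.* Each hub has at least $t$ neighbours, all of them connectors. Each connector has two neighbours, both of them hubs. The partition into hubs and connectors is therefore $t$-stable. By Lemma 5, the hubs $v$ and $a$ always carry the same vector. However, $\boxplus_0p$ holds at $v$ and fails at $a$. ∎

Since $D_{t-1}$ has no $D_t$ subgraph, the counting rank in Theorem 6 must be at least $t$ already for $\boxplus_0p$, when $t\geq 2$. The linear dependence on $t$ is thus optimal. Together with Proposition 2, the two theorems give an exact criterion.

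**Corollary 8.** A subgraph-closed class $\mathcal C$ has $\nu(\mathcal C)=0$ if and only if $D_t\notin\mathcal C$ for some $t$.

The criterion is met by graphs of bounded degree, by outerplanar graphs, and by graphs without 4-cycles.

## 6 Classes Needing at Most One Non-Neighbour Layer

We next allow copies of $D_t$ but exclude a fan. Once a node has been singled out, distances from it reduce the number of candidates to two. The argument contracts part of a breadth-first search, a familiar device for minor-closed classes (Eppstein 2000).

**Lemma 9.** Let $G$ have no $F_t$ minor. Let $A$ consist either of one node, or of two nodes with at least four common neighbours. If distinct nodes $x,y,z$ have the same finite distance from $A$, then $x$ shares fewer than $2t+5$ neighbours with at least one of $y$ and $z$.

*Proof.* Let $d$ be the common distance. Since $|A|\le2$, we have $d\ge1$. Take shortest paths from $x$, $y$ and $z$ to $A$, and delete their first nodes. Let $S$ consist of the remaining nodes of these paths, the nodes of $A$, and, if $|A|=2$, a common neighbour $w\notin\{x,y,z\}$ of the two nodes of $A$. The set $S$ is connected, avoids $x,y,z$, and contains a neighbour of each of them.

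Neighbours of $x$ have distance at least $d-1$ from $A$. If $d\ge2$, the only such nodes in $S$ are the second nodes of the three paths and possibly $w$. If $d=1$, then $|S|\le3$. So $S$ contains at most four neighbours of $x$.

Suppose that $x$ shares $2t+5$ neighbours with each of $y$ and $z$. In each case, at least $2t$ of them lie outside $S\cup\{x,y,z\}$, so we can choose two disjoint sets of $t$ connectors. Contracting $S$ to a top node gives an $F_t$ minor, a contradiction. ∎

**Theorem 10.** For each $t$, we have $\mathrm{GNN}^1_{\mathsf b}\equiv\mathrm{C}^2$ over graphs with no $F_t$ minor.

*Proof Sketch.* It suffices to rewrite $\boxplus_j\varphi$ into $\mathcal L_1$ when $\varphi\in\mathcal L_1$. Applied to a large set, each inner occurrence of $\boxplus$ singles out at most two nodes. Close to these nodes, Lemmas 9 and 4 remove the outer occurrence of $\boxplus$. Far from them, $\varphi$ agrees with a $\mathcal{GMLC}$ formula, which removes the inner occurrences instead. ∎

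## 7 Classes Needing Arbitrarily Many Non-Neighbour Layers

Fans can be stacked so that each non-neighbour layer reveals only one new node. Let $T_{m,t}$ be obtained from the complete ternary tree of depth $m$ as follows. For each inner node, with children $a,v,b$, add $t$-bundles from the *middle child* $v$ to the *side children* $a$ and $b$. The result consists of copies of $F_t$ glued at cut nodes, so it has treewidth two.

**Theorem 11.** For each $m\ge1$, there is an $\mathrm{FO}^2$ classifier $\varphi_m\in\mathcal L_m$ over two propositions with the following property. Let a GNN have bounded aggregations and arbitrary readouts. If it is equivalent to $\varphi_m$ over the graphs $T_{m,t}$, for $t\geq 1$, then it has at least $m$ non-neighbour layers.

*Proof Sketch.* The classifier starts at the root and moves to the middle child $m$ times. Once a node is known, its middle child is the only node adjacent to all connectors of the fan below it. Bounded ACR layers cannot tell a middle child from its siblings. A bounded non-neighbour layer can do so only if their parent has already been singled out. ∎

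In $T_{m,t}$, a single layer with unbounded aggregation would find all middle children by counting connectors. A second construction rules out such shortcuts. Call a layer *plain* if it is an ACR layer with bounded aggregation and an arbitrary readout.

**Theorem 12.** For each $m\ge1$, there is an $\mathrm{FO}^2$ classifier $\psi_m\in\mathcal L_m$ over three propositions with the following property. Every GNN equivalent to $\psi_m$ over graphs of pathwidth at most six has at least $m$ layers that are not plain.

*Proof Sketch.* We use a chain of levels with three hubs each. The chain is symmetric under permuting the three hubs on all levels simultaneously, and a label breaks this symmetry on the first level. Plain layers cannot carry the asymmetry from one level of hubs to the next. Any other layer carries it at most one level further. ∎

Both bounds are tight, since $m$ non-neighbour layers suffice by Proposition 2. In Theorem 12, one may also use $m$ ACR layers with sum aggregation and sum readout in their place.

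## 8 First-Order Logic and the Classification

Finally, we determine when bounded GNNs reach all of FO. Colour refinement identifies each finite forest (Immerman and Lander 1990), but this alone does not give a single bounded network for a given formula. We have not found the following uniform statement in the literature, although its method, saturated models, is standard in modal correspondence theory.

**Theorem 13.** Over forests, $\mathrm{GNN}^0_{\mathsf b}\equiv\mathrm{FO}$.

*Proof Sketch.* A counterexample would yield two countable, jointly recursively saturated forests that agree on $\mathcal{GMLC}$ but not on FO. We show that they are isomorphic. Local modalities determine the components, and global modalities together with saturation determine how often each component occurs. ∎

We can now combine our results.

**Corollary 14.** Every addable minor-closed class $\mathcal C$ falls under exactly one row of Table 1 and has the expressiveness stated there. In particular, $\nu(\mathcal C)\in\{0,1,\infty\}$.

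*Proof.* A minor-closed class with a cycle contains $K_3$. Moreover, $K_3$ is a minor of $K_{2,2}$, and $K_{2,t}$ is a subgraph of $F_t$. So the four cases are exhaustive and exclusive. The first row is Theorem 13.

In the other rows, $\mathcal C$ contains the disjoint union of a triangle and an arbitrarily long path. Give all its nodes the same label. By induction on $\ell$, after $\ell$ layers of any GNN, the triangle nodes carry the same vector as the path nodes at distance at least $\ell$ from both ends. So no GNN expresses that a node lies on a triangle, and $\mathrm{C}^2<\mathrm{FO}$ over $\mathcal C$.

If $\mathcal C$ omits $K_{2,t}$, then it omits $D_t$, and Corollary 8 applies. If it contains all $K_{2,t}$, then gluing gives all $D_t$, so $\nu(\mathcal C)\ge1$. If it also omits some $F_t$, then $\nu(\mathcal C)=1$ by Theorem 10. If it contains all $F_t$, then gluing gives all $T_{m,t}$, and Theorem 11 makes every step of the hierarchy strict. ∎

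The third row does occur. The fan $F_1$ is the $2\times3$ grid. It is 2-connected, so excluding it defines an addable class. It has three disjoint edges, so it is not a minor of any $K_{2,t}$.

The restriction to the values $0$, $1$ and $\infty$ depends on addability.

**Proposition 15.** For each $m$, some minor-closed class $\mathcal C$ satisfies $m\le\nu(\mathcal C)<\infty$.

## 9 Conclusion and Future Work

The non-neighbour aggregation that makes bounded GNNs capture $\mathrm{C}^2$ cannot be confined to a constant number of layers, even on graphs of treewidth two. On general graphs, it cannot be traded for a constant number of unrestricted layers either. We have found exactly which subgraph-closed classes can do without it, and we have determined the required number of layers on all addable minor-closed classes.

It remains open to determine $\nu$ on arbitrary minor-closed classes, and to extend Corollary 8 to classes closed only under induced subgraphs. We also do not know whether Theorem 12 holds over planar graphs.

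## References

Barceló, P.; Kostylev, E. V.; Monet, M.; Pérez, J.; Reutter, J. L.; and Silva, J. P. 2020. The Logical Expressiveness of Graph Neural Networks. In *ICLR*.

Barwise, J.; and Schlipf, J. 1976. An Introduction to Recursively Saturated and Resplendent Models. *Journal of Symbolic Logic* 41(2).

Cuenca Grau, B.; Feng, E.; and Wałęga, P. A. 2026. The Correspondence Between Bounded Graph Neural Networks and Fragments of First-Order Logic. In *AAAI*. arXiv:2505.08021.

Eppstein, D. 2000. Diameter and Treewidth in Minor-Closed Graph Families. *Algorithmica* 27.

Funk, M.; and Kojelis, D. 2026. Towards Understanding the Expressive Power of GNNs with Global Readout. arXiv:2604.22870.

Gargov, G.; Passy, S.; and Tinchev, T. 1987. Modal Environment for Boolean Speculations. In *Mathematical Logic and Its Applications*. Plenum.

Gilmer, J.; Schoenholz, S. S.; Riley, P. F.; Vinyals, O.; and Dahl, G. E. 2017. Neural Message Passing for Quantum Chemistry. In *ICML*.

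Hauke, S. P.; and Wałęga, P. A. 2026. Aggregate-Combine-Readout GNNs Are More Expressive Than Logic $C^2$. arXiv:2508.06091.

Immerman, N.; and Lander, E. 1990. Describing Graphs: A First-Order Approach to Graph Canonization. In *Complexity Theory Retrospective*. Springer.

Kuusisto, A.; and Lutz, C. 2026. Where Modal Logic Meets Machine Learning: Graph Neural Networks. arXiv:2612.02011.

Lutz, C.; Sattler, U.; and Wolter, F. 2001. Modal Logic and the Two-Variable Fragment. In *CSL*.

McDiarmid, C. 2009. Random Graphs from a Minor-Closed Class. *Combinatorics, Probability and Computing* 18(4).

Morris, C.; Ritzert, M.; Fey, M.; Hamilton, W. L.; Lenssen, J. E.; Rattan, G.; and Grohe, M. 2019. Weisfeiler and Leman Go Neural: Higher-Order Graph Neural Networks. In *AAAI*.

Xu, K.; Hu, W.; Leskovec, J.; and Jegelka, S. 2019. How Powerful Are Graph Neural Networks? In *ICLR*.

## Technical Appendix

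### Proof Details for Section 6

**Proof of Theorem 10.** All graphs in this proof have no $F_t$ minor. By Proposition 2 and induction on formulas, it suffices to show that $\boxplus_j\varphi$ is equivalent to an $\mathcal L_1$ formula whenever $\varphi\in\mathcal L_1$.

Let $r$ be the depth of $\varphi$. Let $\boxplus_{j_1}\psi_1,\dots,\boxplus_{j_q}\psi_q$ be its subformulas that begin with $\boxplus$, so that each $\psi_i$ is in $\mathcal L_0$. Put

$$J=\max(j,j_1,\dots,j_q),\qquad h=2t+J+5,\qquad n=2t+3J+5 .$$

*Step 1: the nodes singled out by $\varphi$.* Define

$$\alpha_i=\exists_n\psi_i\wedge\boxplus_{j_i}\psi_i,\qquad A_i=[\![\alpha_i]\!],\qquad H_i=[\![\Diamond_h\psi_i]\!].$$

Then $\boxplus_{j_i}\psi_i$ is equivalent to $\mathsf{small}_{j_i,n}(\psi_i)\vee\alpha_i$. Whenever $A_i\ne\emptyset$, the following hold.

(a) The set $A_i$ satisfies the hypothesis of Lemma 9. Indeed, any two or three of its nodes have at least $n-3J=2t+5$ common neighbours. Three nodes would give a $K_{3,2t+1}$ subgraph, which contains $F_t$.

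(b) We have $A_i\subseteq H_i$, because $n-J\ge h$.

(c) Each node of $H_i$ is within distance 2 of $A_i$. It has $h>J$ neighbours satisfying $\psi_i$, and a node of $A_i$ misses at most $J$ of them.

*Step 2: fixing the global information.* The *profile* of a graph consists of the set $I=\{i\mid A_i\neq\emptyset\}$ and the truth values of all subformulas of $\varphi$ that begin with $\exists$. There are finitely many profiles, and each is defined by an $\mathcal L_1$ formula. We may therefore fix a profile, construct a formula that is correct on graphs with this profile, and combine the results by a case distinction.

The formula $\varphi$ is built using Boolean connectives and $\Diamond$ from *leaves* of three kinds: atomic formulas, formulas beginning with $\exists$, and the formulas $\boxplus_{j_i}\psi_i$. Replace each leaf of the second kind by its truth value, and each leaf of the third kind by $\mathsf{small}_{j_i,n}(\psi_i)$. Call the result $\varphi^\circ$; it belongs to $\mathcal L_0$.

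Every replacement is correct at all nodes outside $\bigcup_{i\in I}A_i$. The value of $\varphi$ at a node depends only on the values of its leaves within distance $r$. Let $W$ be the set of nodes within distance $r$ of $\bigcup_{i\in I}H_i$. By (b), the formulas $\varphi$ and $\varphi^\circ$ agree outside $W$. Moreover, $W$ is defined by a formula $\omega$ of $\mathcal L_0$, since the sets $H_i$ are.

*Step 3: nodes with no neighbour in $W$.* For such a node $x$,

$$\mathrm{miss}_\varphi(x)=|[\![\varphi\wedge\omega]\!]|+\mathrm{miss}_{\varphi^\circ\wedge\neg\omega}(x).$$

Hence the formula

$$\mathsf{far}=\neg\Diamond_1\omega\wedge\bigvee_{s=0}^{j}\Big(\neg\exists_{s+1}(\varphi\wedge\omega)\wedge\boxplus_{j-s}(\varphi^\circ\wedge\neg\omega)\Big)$$

holds at $x$ exactly if $x$ has no neighbour in $W$ and $\mathrm{miss}_\varphi(x)\le j$. It belongs to $\mathcal L_1$, because $\varphi^\circ\wedge\neg\omega\in\mathcal L_0$.

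*Step 4: nodes with a neighbour in $W$.* Let $\delta_{i,d}$ say that the distance to $A_i$ is exactly $d$. This formula is built from $\alpha_i$ using Boolean connectives and $\Diamond_1$. Put

$$\mathsf{near}=\bigvee_{i\in I}\ \bigvee_{d=0}^{r+3}\mathsf{two}_j(\varphi,\ \delta_{i,d}\wedge\Diamond_h\varphi).$$

By Lemma 4, this formula belongs to $\mathcal L_1$ and implies $\boxplus_j\varphi$.

Conversely, suppose that $\mathrm{miss}_\varphi(x)\le j$, that $|[\![\varphi]\!]|\ge n$, and that $x$ has a neighbour in $W$. By (c), the node $x$ has some distance $d\le r+3$ from some $A_i$ with $i\in I$. Since $n-j\ge h$, it satisfies $\delta_{i,d}\wedge\Diamond_h\varphi$. Every other node satisfying this formula shares at least $h-j\ge2t+5$ neighbours with $x$. By (a) and Lemma 9, there is at most one such node. Thus $x\models\mathsf{near}$.

On graphs with the fixed profile, $\boxplus_j\varphi$ is therefore equivalent to the $\mathcal L_1$ formula $\mathsf{small}_{j,n}(\varphi)\vee\mathsf{far}\vee\mathsf{near}$. ∎

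### Proof Details for Section 7

**Proof of Theorem 11.** Call the nodes of the underlying ternary tree *hubs*. The *level* of a hub is its depth in this tree. Let $u_0$ be the root, and let $u_{i+1}$ be the middle child of $u_i$. Mark the root with $R$ and all connectors with $C$.

*The classifier.* Put $\varphi_{-1}=\neg\top$, $\varphi_0=R$, and

$$\chi_i=\neg C\wedge\Diamond_1\varphi_i\wedge\neg\varphi_{i-1},\qquad \varphi_{i+1}=\boxplus_0(C\wedge\Diamond_1\chi_i).$$

Then $\varphi_i\in\mathcal L_i$. It uses only $\Diamond_1$ and $\boxplus_0$, so it is expressible in $\mathrm{FO}^2$.

We show by induction that $[\![\varphi_i]\!]=\{u_i\}$ in $T_{m,t}$ for $i\le m$. If this holds up to $i<m$, then $\chi_i$ defines the three children of $u_i$. So $C\wedge\Diamond_1\chi_i$ defines the $2t$ connectors of the fan with top $u_i$. Only $u_{i+1}$ is adjacent to all of them.

*The partitions.* Consider a GNN with $c$-bounded aggregations, and take $t\ge c$. For a hub $x$, let $\delta(x)$ be the largest $j$ such that $u_j$ is $x$ or an ancestor of $x$. For $0\le i\le m$, the partition $\Pi_i$ has the following cells, with empty ones discarded:

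- the set $[\ell,s]$ of hubs $x$ on level $\ell$ with $\min(\delta(x),i)=s$;
- the set $[\ell,s]^*$ of connectors of the fans whose top lies in $[\ell,s]$.

The partition $\Pi_{i+1}$ refines $\Pi_i$, and the input labels are constant on the cells of $\Pi_0$. The following facts about $\Pi_i$ follow from the definition.

(a) A cell $[\ell,\ell]$ exists only for $\ell\le i$, and it equals $\{u_\ell\}$.

(b) Let $x\in[\ell,s]$ with $s<\ell$. Its parent lies in $[\ell-1,s]$, and both side children of this parent lie in $[\ell,s]$. If $\ell<m$, the three children of $x$ lie in $[\ell+1,s]$. The remaining neighbours of $x$ are $t$ or $2t$ connectors in $[\ell-1,s]^*$.

(c) If $s<\ell$, each connector in $[\ell,s]^*$ has both its neighbours in $[\ell+1,s]$. Each connector in $[\ell,\ell]^*$ is adjacent to $u_{\ell+1}$ and to one of its two siblings, which lie in a common cell.

Since $t\ge c$, these facts show that $\Pi_i$ is $c$-stable. By Lemma 5, ACR layers of the network preserve the property of being constant on the cells of $\Pi_i$.

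*One non-neighbour layer.* Let $i<m$, and let $x\ne y$ lie in the same cell of $\Pi_{i+1}$. We claim that their numbers of non-neighbours in each cell $B$ of $\Pi_i$ agree when capped at $c$.

This is immediate if they have equally many neighbours in $B$. By (a)–(c), the only other possibility is that $x,y$ are hubs in a cell $[\ell,s]$ of $\Pi_i$ with $s<\ell$, and $B=[\ell-1,s]^*$. The set $B$ is a union of bundles, and a hub is adjacent to all or none of the connectors of a bundle. So each of $x,y$ either has at least $t\ge c$ non-neighbours in $B$, or is adjacent to all of $B$.

Suppose that $x$, say, is adjacent to all of $B$. Then $x$ is a middle child, and its parent is the only node of $[\ell-1,s]$. By (b), this forces $s=\ell-1$. By (a), the parent is $u_{\ell-1}$ and $\ell-1\le i$. Thus $x=u_\ell$ with $\ell\le i+1$. But then $x$ is alone in its cell of $\Pi_{i+1}$, a contradiction. This proves the claim.

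By Lemma 5, a non-neighbour layer therefore maps vectors that are constant on the cells of $\Pi_i$ to vectors that are constant on the cells of $\Pi_{i+1}$. If the network has fewer than $m$ such layers, its output is constant on the cells of $\Pi_{m-1}$. One of these cells contains $u_m$ and its siblings, which $\varphi_m$ separates. ∎

**Proof of Theorem 12.** The graph $P_{m,t}$ has hubs $x_{j,\alpha}$ on levels $j=0,\dots,m$, where $\alpha\in\{0,1,2\}$. For each $j<m$ and each ordered pair $\alpha\ne\beta$, it has $t$ connectors of *level $j$* and *kind $(\alpha,\beta)$*. Each of them is adjacent to exactly

$$x_{j,\alpha},\qquad x_{j+1,\alpha},\qquad x_{j+1,\beta}.$$

Taking as bags the six hubs of two consecutive levels together with one connector shows that the pathwidth is at most six. Mark $x_{0,0}$ with $R$, and mark the connectors of level $j$ with $C_{j\bmod 2}$.

*The classifier.* Put $\psi_0=R$ and

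$$\psi_{i+1}=\neg\psi_i\wedge\boxplus_0(C_{i\bmod2}\wedge\Diamond_1\psi_i).$$

Then $\psi_i$ belongs to $\mathcal L_i$ and is expressible in $\mathrm{FO}^2$. Suppose that $[\![\psi_i]\!]=\{x_{i,0}\}$ and $i<m$. The argument of $\boxplus_0$ then defines the connectors of level $i$ and kinds $(0,1)$ and $(0,2)$. Their common neighbours are $x_{i,0}$ and $x_{i+1,0}$. By induction, $[\![\psi_m]\!]=\{x_{m,0}\}$.

*The partitions.* Consider a GNN whose plain layers have $c$-bounded aggregation, and take $t\ge c$. For $0\le i\le m$, let $\Pi_i$ have the following cells.

- The hubs of a level $j\le i$ form the cells $\{x_{j,0}\}$ and $\{x_{j,1},x_{j,2}\}$. The hubs of a level $j>i$ form one cell.
- The connectors of a level $j<i$ form three cells, according to whether $\alpha=0$, $\beta=0$, or neither.
- The connectors of level $i$ form two cells, according to whether $\alpha=0$.
- The connectors of a level $j>i$ form one cell.

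Again $\Pi_{i+1}$ refines $\Pi_i$, and the input labels are constant on the cells of $\Pi_0$. We now compare nodes within each cell of $\Pi_i$.

Exchanging the indices 1 and 2 everywhere is an automorphism that preserves all cells. So is any permutation of the connectors of one level and kind. These automorphisms act transitively on each cell of hubs of level at most $i$, and on each cell of connectors of level below $i$. The nodes in any such cell are therefore $\infty$-alike.

A connector of level $j\ge i$ has one neighbour on level $j$, whose cell is determined by the cell of the connector. Its other two neighbours lie in the single cell of hubs of level $j+1$. So connectors in the same cell are $\infty$-alike.

A hub of level $j>i+1$ has $4t$ neighbours among the connectors of level $j-1$. If $j<m$, it also has $2t$ neighbours among those of level $j$. So the hubs of such a level are $\infty$-alike.

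It remains to consider the hubs of level $i+1$, when $i<m$. They have equally many neighbours among the connectors of level $i+1$. Their numbers of neighbours among the connectors of level $i$ are as follows.

| | connectors with $\alpha=0$ | connectors with $\alpha\ne0$ |
|---|---|---|
| $x_{i+1,0}$ | $2t$ | $2t$ |
| $x_{i+1,1}$ and $x_{i+1,2}$ | $t$ | $3t$ |

All entries are at least $c$, so $\Pi_i$ is $c$-stable. Furthermore, any two nodes in the same cell of $\Pi_{i+1}$ are $\infty$-alike with respect to $\Pi_i$.

By Lemma 5, plain layers preserve the property of being constant on the cells of $\Pi_i$. An arbitrary layer maps such vectors to vectors that are constant on the cells of $\Pi_{i+1}$. If fewer than $m$ layers are not plain, the output is thus constant on the cells of $\Pi_{m-1}$. The network then treats $x_{m,0}$ and $x_{m,1}$ alike, whereas $\psi_m$ separates them. ∎

### Proof Details for Section 8

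**Proof of Theorem 13.** This proof also uses infinite graphs. A structure is *recursively saturated* if it realises every recursive, finitely satisfiable set of formulas with finitely many free variables and finitely many parameters. Every consistent theory in a finite signature has a recursively saturated model that is finite or countably infinite (Barwise and Schlipf 1976).

Suppose that an FO classifier $\varphi$ is not equivalent over finite forests to any $\mathcal{GMLC}$ formula. For every finite set of $\mathcal{GMLC}$ formulas, there are then two forests with distinguished nodes that agree on this set but disagree on $\varphi$. Otherwise $\varphi$ would be a Boolean combination of its members.

Regard two forests as one structure, with a unary predicate telling them apart. Acyclicity is axiomatisable in FO. By compactness, there is a countable, recursively saturated such pair $(G,v)$, $(G',v')$ in which $v$ and $v'$ agree on all $\mathcal{GMLC}$ formulas and disagree on $\varphi$. We obtain a contradiction by constructing an isomorphism from $G$ to $G'$ that maps $v$ to $v'$.

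The *type* of a node is the set of $\mathcal{GMLC}$ formulas that it satisfies in its own forest. All numbers below lie in $\mathbb N\cup\{\infty\}$.

*Counting types.* Let $x$ and $x'$ have the same type. Suppose that $x$ has at least $k\ge1$ neighbours of type $\tau$, one of them being $y$. Consider the conditions stating that $z_1,\dots,z_k$ are distinct neighbours of $x'$, each agreeing with $y$ on every $\mathcal{GMLC}$ formula. This set is recursive. It is finitely satisfiable, because $x$ and $x'$ agree on all formulas $\Diamond_k\theta$. So it is realised.

By symmetry, $x$ and $x'$ have equally many neighbours of each type. The same argument, applied to $v,v'$ and the formulas $\exists_k\theta$, shows that $G$ and $G'$ have equally many nodes of each type.

*Components.* If $x$ and $x'$ have the same type, root their components at $x$ and $x'$. Matched nodes of equal type, whose parents also have equal type, have equally many children of each type. We can thus build, level by level, an isomorphism between the components that maps $x$ to $x'$.

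Conversely, every isomorphism between components preserves types. This follows by induction on formulas, since each formula $\exists_k\theta$ has the same truth value throughout $G$ and $G'$.

*Counting components.* Let $K$ be a component of either forest. A type that occurs in $K$ occurs only in copies of $K$, and equally often in each copy. In particular, both forests contain a copy of $K$.

If some type occurs in $K$ a finite, non-zero number of times, then counting the nodes of this type shows that $G$ and $G'$ contain equally many copies of $K$.

Otherwise, fix a type $\tau$ occurring in $K$. Its nodes in $K$ form a set of unbounded diameter. If they did not, the subtree spanned by them would have a centre of one or two nodes, preserved by every automorphism of $K$. Nodes of $K$ with equal types are related by automorphisms, so the type of a central node would occur at most twice in $K$.

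Consequently, given finitely many nodes of $G$, there are nodes of type $\tau$ in $G$ arbitrarily far from all of them. By recursive saturation, some node of type $\tau$ lies in a component containing none of them. So $G$ contains infinitely many copies of $K$, and the same holds for $G'$.

We can now map the component of $v$ to that of $v'$, sending $v$ to $v'$, and match the remaining components by isomorphism type. This is the required isomorphism. Hence $\mathrm{FO}\le\mathcal{GMLC}$ over forests, and Proposition 2 completes the proof. ∎

**Proof of Proposition 15.** We may assume $m\ge1$. Let $\mathcal C$ consist of all minors of the graphs $T_{m,t}$, for $t\ge1$. Theorem 11 gives $\nu(\mathcal C)\ge m$.

Let $q$ be the number of hubs of $T_{m,t}$, which does not depend on $t$. Every graph in $\mathcal C$ has a vertex cover of size at most $q$. It therefore has at most $q$ *heavy* nodes, meaning nodes of degree greater than $q$. We show that $\nu(\mathcal C)\le q$.

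Let $\varphi\in\mathcal L$ have counting rank $k$, and put $n=q+k+1$. Working from the inside out, rewrite each subformula $\boxplus_j\chi$ as

$$\mathsf{small}_{j,n}(\chi)\vee(\exists_n\chi\wedge\boxplus_j\chi).$$

Call the second disjunct a *test*. Tests hold only at heavy nodes.

We define finite sets $\Gamma_s\subseteq\mathcal L_s$ that partition the heavy nodes of every graph, possibly with empty cells. Let $\Gamma_0=\{\Diamond_{q+1}\top\}$. An *$s$-assignment* $f$ maps each test to a disjunction of members of $\Gamma_s$. For a test $\alpha$, let $\alpha^f\in\mathcal L_{s+1}$ result from replacing each maximal test $\beta$ strictly inside $\alpha$ by $f(\beta)$. Define $\varphi^f\in\mathcal L_s$ in the same way. Let $\Gamma_{s+1}$ be the common refinement of $\Gamma_s$ by all the formulas $\alpha^f$, where $\alpha$ is a test and $f$ is an $s$-assignment.

Call $f$ *correct* in a graph if $[\![\alpha^f]\!]=[\![f(\alpha)]\!]$ for every test $\alpha$. Correctness is expressed by a formula $\kappa_f\in\mathcal L_{s+1}$. By induction on tests, it implies $[\![\alpha]\!]=[\![f(\alpha)]\!]$ for every test $\alpha$, and hence $[\![\varphi]\!]=[\![\varphi^f]\!]$.

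In each graph of $\mathcal C$, there is some $s<q$ for which $\Gamma_s$ and $\Gamma_{s+1}$ have the same non-empty cells, since there are at most $q$ heavy nodes. For this $s$, every set $[\![\alpha^f]\!]$ is a union of cells of $\Gamma_s$. A correct $s$-assignment can therefore be chosen test by test, from the inside out.

It follows that $\varphi$ is equivalent over $\mathcal C$ to the disjunction of the formulas $\kappa_f\wedge\varphi^f$, taken over all $s<q$ and all $s$-assignments $f$. This disjunction belongs to $\mathcal L_q$. ∎
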